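\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EG}{\mathbb{E}_{\Gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rem}{\operatorname{Rem}}

\begin{document}

\title{A short proof of the stochastic maximum principle for time-changed forward-backward systems with L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Ye and Chen gave necessary and sufficient optimality conditions for forward-backward stochastic differential equations whose L\'evy noise runs on the inverse of a stable subordinator. We give a short proof of both conditions. The control domain is convex, the dynamics are Lipschitz and differentiable, and the gradients of the costs grow at most linearly. The sufficient condition also requires convexity of the Hamiltonian and of the endpoint terms. As in their construction of solutions, the clock is known at time zero, and ``almost everywhere'' refers to the measure it generates. The proof uses no variational equation, no dual control system and no moment above the second. One product formula yields well-posedness and an exact expression for the increment of the cost, and both conditions are read from that expression. As an application, a cash management problem is solved in closed form.
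\end{abstract}

\medskip
\noindent\textbf{AMS Subject Classification:} 93E20, 49K45, 60H10

\section{Introduction}

The maximum principle replaces a stochastic optimization problem by a pointwise condition on a Hamiltonian. When performance is measured by a recursive utility, the controlled system is a forward-backward stochastic differential equation (FBSDE). Maximum principles for such systems go back to Peng \cite{Peng}. Jumps were included by \O ksendal and Sulem \cite{OS} and by Shi and Wu \cite{SW}.

To model trapped particles or idle markets, one runs the noise on a random clock $E$, typically the inverse of a subordinator; see \cite{Kob} for the resulting calculus. Nane and Ni \cite{NN} gave a sufficient maximum principle for forward systems with such a clock and L\'evy noise. Zhang and Chen \cite{ZC1,ZC2} obtained necessary and sufficient conditions for forward systems driven by time-changed Brownian motion. Absolutely continuous clocks were treated by Di Nunno and Sjursen \cite{DS}.

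Chen, Ye and Chen \cite{CYC} studied the forward-backward system
\begin{equation}\label{system}
\begin{cases}
dX_t=f(t,E_t,X_t,v_t)\,dE_t+\sigma(t,E_t,X_t,v_t)\,dB_{E_t}\\
\qquad\quad+\int_{|z|<c}b(t,E_t,X_{t-},v_t,z)\,\tilde N(dz,dE_t),\\
-dY_t=\int_{|z|<c}g(t,E_t,X_t,Y_t,A_t,r_t(z),v_t)\,\Pi(dz)\,dE_t\\
\qquad\quad-A_t\,dB_{E_t}-\int_{|z|<c}r_t(z)\,\tilde N(dz,dE_t),\\
X_0=x_0,\qquad Y_T=\phi(X_T),
\end{cases}
\end{equation}
with a convex control domain and Lipschitz, continuously differentiable coefficients. Their main result \cite[Theorems 3.1 and 3.2]{CYC} is a first-order condition on the Hamiltonian that is necessary for optimality and, under convexity, sufficient. Their proof, the only one we know, first passes to a dual system in operational time. It then introduces a variational FBSDE, proves by a time-changed Gr\"onwall inequality that the difference quotients of the state converge to its solution, and derives a variational inequality. The two conditions follow from separate It\^o computations.

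We prove both conditions in three steps, under hypotheses that contain theirs (Remark \ref{rem:hyp}).
\begin{enumerate}
\item Events such as $\{E_T\le j\}$ are known at time zero. The problem splits along them, so the clock may be taken bounded.
\item The product formula, applied to a process and itself, gives existence of the state and its Lipschitz dependence on the control. Applied to the state and the adjoint, it writes the increment of the cost as a linear term plus Taylor remainders.
\item The remainders are negligible by dominated convergence, which gives necessity. They are nonnegative under convexity, which gives sufficiency.
\end{enumerate}
The state is never differentiated. Like the solutions constructed in \cite{CYC}, all our processes, including the controls, may depend on the whole path of the clock. Integrability and null sets refer to $dE_t$ rather than $dt$. Remark \ref{rem:conv} explains why the theorem has to be read this way.

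The closest earlier argument is that of Meng \cite{Meng}, for partially observed forward-backward jump systems in calendar time. It also obtains both conditions from an increment formula, without variational equations, so that idea is not ours. In deterministic control it goes back to Rozonoer \cite{Roz}, and Ito, Kunisch and Peichl \cite{IKP} use Lipschitz dependence of the state in the same way in shape optimization. The argument of \cite{Meng} is set up with continuous derivatives, a finite jump measure and fourth-moment estimates of the state, in part because of the observation. We need none of these. Our remainder is controlled by the $L^2$ bound that the existence proof already supplies, so the maximum principle requires no stochastic estimate of its own, and the first step disposes of the unbounded clock. The enlarged filtration and the measure $dE_t\,d\mathbb P$ also appear in \cite{ZC2}, and exponentially weighted norms are standard \cite{EPQ}.

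Section 2 states the problem and solves the state equation. Section 3 proves the increment formula and the two optimality conditions. Section 4 treats the cash management problem of \cite{CYC}.

\section{Problem formulation}

Let $B$ be a $d$-dimensional Brownian motion. Let $N$ be a Poisson random measure with marks $0<|z|<c$, intensity $\Pi(dz)\,ds$ and compensated measure $\tilde N$. The L\'evy measure $\Pi$ may be infinite. Let $D$ be an $\alpha$-stable subordinator, $0<\alpha<1$, and assume that $B,N,D$ are independent. The clock $E_t=\inf\{s:D_s>t\}$ is continuous and nondecreasing, with $E_0=0$. We use no other property of its law.

Let $(\mathcal F_s)$ be the usual augmentation of the filtration generated by the whole path of $D$ and by $B,N$ up to time $s$. We work in $\mathcal G_t=\mathcal F_{E_t}$, so that $E$ is $\mathcal G_0$-measurable. Put
\[
\mu(dt,d\omega)=dE_t(\omega)\,\mathbb P(d\omega)\quad\text{on }[0,T]\times\Omega .
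\]
In integrands, a c\`adl\`ag process stands for its left limit. The two agree $\mu$-a.e.

We treat the two noises together. Let $\mathbb K^n$ be the Hilbert space $\R^{n\times d}\times L^2(\Pi;\R^n)$, and for a predictable process $Z=(A,r)$ with values in it write
\[
Z_t\,dM_t=A_t\,dB_{E_t}+\int_{|z|<c}r_t(z)\,\tilde N(dz,dE_t).
\]
Let $x\in\R^n$, $y\in\R^m$, $\zeta=(a,r)\in\mathbb K^m$, $v\in\R^{\nu}$ and $\theta=(x,y,\zeta,v)$. Given a running cost $l$, set $\Sigma=(\sigma,b)$ and
\[
(G,L)(t,\theta)=\int_{|z|<c}(g,l)(t,E_t,x,y,a,r(z),v)\,\Pi(dz).
\]
The functions $g$ and $l$ may also depend explicitly on $z$. We absorb the argument $E_t$ into a predictable dependence on $(t,\omega)$, and $\phi$ may depend on $\omega$ in a $\mathcal G_T$-measurable way. With $\Theta^v=(X^v,Y^v,Z^v,v)$, system \eqref{system} becomes
\begin{equation}\label{state}
\begin{cases}
dX^v_t=f(t,X^v_t,v_t)\,dE_t+\Sigma(t,X^v_t,v_t)\,dM_t, & X^v_0=x_0,\\
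-dY^v_t=G(t,\Theta^v_t)\,dE_t-Z^v_t\,dM_t, & Y^v_T=\phi(X^v_T).
\end{cases}
\end{equation}
The cost is
\[
J(v)=\EE\,\mathcal C(v),\qquad \mathcal C(v)=\int_0^TL(t,\Theta^v_t)\,dE_t+h(X^v_T)+\gamma(Y^v_0).
\]

\begin{Assumption}\label{ass}
The following hold for all $(t,\omega)$, with constants independent of $(t,\omega)$.

(i) The maps $(f,\Sigma)$, $G$ and $\phi$ are Lipschitz in the state and control variables, with constant $K\ge1$.

(ii) The maps $f,G,\phi,L,h,\gamma$, and $\ip{Q}{\Sigma}$ for each $Q\in\mathbb K^n$, are Fr\'echet differentiable in these variables. The gradients of $L,h,\gamma$ are bounded by $C(1+|\cdot|)$.

(iii) $\EE[\Xi\mid\mathcal G_0]<\infty$ a.s., where
\[
\Xi=|\phi(0)|^2+\int_0^T\big(|f|^2+|\Sigma|^2+|G|^2+|L|\big)(t,0)\,dE_t .
\]
\end{Assumption}

Let $\mathcal U\subset\R^{\nu}$ be nonempty and convex. A \emph{control} is a predictable $\mathcal U$-valued process $v$ for which
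\[
\Lambda(v):=E_T+\EE\Big[\Xi+\int_0^T|v_t|^2\,dE_t\,\Big|\,\mathcal G_0\Big]<\infty\quad\text{a.s.}
\]
It is \emph{admissible} if $\mathcal C(v)$ is integrable. An event $\Gamma\in\mathcal G_0$ is \emph{regular for $v$} if $\Lambda(v)$ is bounded on it. The regular events $\{\Lambda(v)\le j\}$, $j\in\mathbb N$, exhaust $\Omega$ up to a null set.

\begin{Problem}
Minimize $J$ over the admissible controls.
\end{Problem}

\subsection{Preliminaries}

Besides textbook martingale calculus, we use two classical facts. Let $M^0$ be defined like $M$, but without the time change.

\smallskip
\noindent\emph{Time change} (\cite[Chapter X]{Jac}, \cite{Kob}). The local martingale $B_E$ has bracket $E_tI_d$, and $N(dz,dE_t)$ has compensator $\Pi(dz)\,dE_t$. Thus $Z\mapsto\int_0^TZ\,dM$ is an isometry from the predictable processes in $L^2(\mu)$ into $L^2(\mathbb P)$. If $\psi$ is $(\mathcal F_s)$-predictable and square-integrable, then $\psi_{E_t}$ is $(\mathcal G_t)$-predictable and
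\[
\int_0^{E_T}\psi_s\,dM^0_s=\int_0^T\psi_{E_t}\,dM_t .
\]

\noindent\emph{It\^o representation} \cite[Section 5.3]{App}. Every square-integrable functional of $(B,N)$ on a bounded time interval equals its mean plus $\int\psi\,dM^0$, for some predictable square-integrable $\psi$.

\smallskip
Fix $\Gamma\in\mathcal G_0$ on which $E_T$ is bounded. Since $1_\Gamma$ commutes with stochastic integrals, equations can be posed on $\Gamma$ alone. Write $\EG\xi=\EE[1_\Gamma\xi]$ and
\[
\|\varphi\|_\lambda^2=\EG\int_0^Te^{\lambda E_t}|\varphi_t|^2\,dE_t,\qquad \|\varphi\|=\|\varphi\|_0 .
\]
For $\lambda\in\R$ these norms are all equivalent, and they define a Hilbert space $L^2_\Gamma$ of predictable processes. Let $\mathcal I_\Gamma$ be the class of processes on $\Gamma$ of the form
\[
U_t=U_0+\int_0^t\dot U_s\,dE_s+\int_0^tU^\sharp_s\,dM_s,\qquad U_0\in L^2(\Gamma,\mathcal G_0),\quad \dot U,U^\sharp\in L^2_\Gamma .
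\]
By Doob's inequality $\EG\sup_t|U_t|^2<\infty$, so $\mathcal I_\Gamma\subset L^2_\Gamma$.

\begin{Lemma}\label{lem:product}
(a) For $U,V\in\mathcal I_\Gamma$,
\begin{equation}\label{product}
\EG\big[\ip{U_T}{V_T}-\ip{U_0}{V_0}\big]=\EG\int_0^T\big(\ip{\dot U}{V}+\ip{U}{\dot V}+\ip{U^\sharp}{V^\sharp}\big)\,dE .
\end{equation}
(b) For $\xi\in L^2(\Gamma,\mathcal G_T)$ and $\varphi\in L^2_\Gamma$, there is $U\in\mathcal I_\Gamma$ with $U_T=\xi$ and $\dot U=\varphi$.
\end{Lemma}

\begin{proof}
(a) Integrate by parts. The two local martingale terms have integrable suprema on $\Gamma$, by the Davis and Cauchy--Schwarz inequalities, so their means vanish. The drifts are continuous, so by the isometry the covariation has mean $\EG\int_0^T\ip{U^\sharp}{V^\sharp}\,dE$.

(b) The variables $\eta_0+\int_0^\infty\psi\,dM^0$, with $\eta_0\in L^2(\mathcal F_0)$ and $\psi$ predictable and square-integrable, form a closed subspace of $L^2(\mathcal F_\infty)$. This subspace contains each product of a bounded functional of $D$ with a functional of $(B,N)$ as above, so it is the whole space. Represent $\eta=1_\Gamma(\xi-\int_0^T\varphi\,dE)$ in this way and condition on $\mathcal F_{E_T}$. This gives $\eta=\eta_0+\int_0^T\psi_{E_t}\,dM_t$. Take $U_0=\eta_0$ and $U^\sharp_t=\psi_{E_t}$.
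\end{proof}

For a differentiable function $\Phi$ on a Hilbert space, put
\[
\Rem_\Phi(\xi,\delta)=\Phi(\xi+\delta)-\Phi(\xi)-\ip{\nabla\Phi(\xi)}{\delta}.
\]
The next lemma is a version of the classical differentiability of integral functionals \cite{Kra}.

\begin{Lemma}\label{lem:rem}
Let $\pi$ be a measure and $\mathbb V$ a separable Hilbert space. Let $\Phi(s,\xi)$ be real-valued, measurable in $s$ and Fr\'echet differentiable in $\xi\in\mathbb V$, with $|\nabla\Phi(s,\xi)|\le\chi(s)+C|\xi|$ for some $\chi\in L^2(\pi)$. Then, for each fixed $\xi\in L^2(\pi;\mathbb V)$,
\[
\int|\Rem_\Phi(\xi,\delta)|\,d\pi=o\big(\|\delta\|_{L^2(\pi)}\big)\qquad\text{as }\delta\to0\text{ in }L^2(\pi;\mathbb V).
\]
\end{Lemma}

\begin{proof}
Put $\varepsilon=|\Rem_\Phi(\xi,\delta)|/|\delta|$, with $0/0=0$, and $\chi'=2\chi+2C|\xi|$. The mean value theorem gives $\varepsilon\le\chi'+C|\delta|$, hence
\[
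\varepsilon\le(\varepsilon\wedge\chi')+C|\delta|.
\]
Any sequence $\delta_j\to0$ in $L^2$ has a subsequence converging a.e. Along it $\varepsilon\to0$ a.e., so $\varepsilon\wedge\chi'\to0$ in $L^2$ by dominated convergence. Thus $\varepsilon\to0$ in $L^2$ as $\delta\to0$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{Remark}\label{rem:hyp}
In \cite[Assumption 2.1]{CYC} the coefficients are $C^1$, the derivatives of $f,\sigma,g,\phi$ are bounded, those of $l,h,\gamma$ grow at most linearly, and $b_x,b_v$ are bounded in $L^2(\Pi)$.

The condition on $b$ makes $\Sigma$ Lipschitz. It also makes $\ip{Q}{\Sigma}$ continuously differentiable, because a bounded, pointwise convergent sequence in $L^2(\Pi)$ converges weakly. If $\Pi$ is finite, Lemma \ref{lem:rem} with $\pi=\Pi$ shows that $G$ and $L$ are differentiable, with derivatives computed under the integral sign. The Cauchy--Schwarz inequality gives the bounds on them. So (i) and (ii) hold.

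If $\Pi$ is infinite, pointwise bounds do not make the integrals in \eqref{system} finite, as $g=y$ shows. The conditions on $g$ and $l$ must then be imposed on their integrals, which is what (i) and (ii) do. Finally, (iii) is the integrability at the origin required in \cite{CYC}, taken along the clock and only conditionally, together with the term in $L$ that is needed to define the cost.
\end{Remark}

\subsection{Well-posedness}

\begin{Theorem}\label{thm:wp}
Let Assumption \ref{ass} hold. For every control $v$, system \eqref{state} has a unique solution with $X^v,Y^v\in\mathcal I_\Gamma$ for all $\Gamma$ regular for $v$. On any event of $\mathcal G_0$, the solution depends only on the restriction of $v$ to that event. If $\Gamma$ is regular for $u$ and $v$, then
\begin{equation}\label{lip}
\|\Theta^v-\Theta^u\|^2+\EG|X^v_T-X^u_T|^2+\EG|Y^v_0-Y^u_0|^2\le C\|v-u\|^2,
\end{equation}
where $C$ depends only on $K$ and the bound for $E_T$ on $\Gamma$.
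\end{Theorem}

\begin{proof}
Fix a regular $\Gamma$ and let $\lambda=4K^2$. For $U\in\mathcal I_\Gamma$, take $V=e^{\mp\lambda E}U$ in \eqref{product} and use $2|\ip{U}{\dot U}|\le2K^2|U|^2+|\dot U|^2/(2K^2)$. The two signs give
\begin{align}
\EG\big[e^{-\lambda E_T}|U_T|^2\big]+2K^2\|U\|_{-\lambda}^2&\le\EG|U_0|^2+\|(\dot U,U^\sharp)\|_{-\lambda}^2,\label{F}\\
\EG|U_0|^2+\|(U,U^\sharp)\|_\lambda^2&\le\EG\big[e^{\lambda E_T}|U_T|^2\big]+\frac{1}{2K^2}\|\dot U\|_\lambda^2.\label{B}
\end{align}

By \eqref{F}, the map $X\mapsto x_0+\int f(t,X,v)\,dE+\int\Sigma(t,X,v)\,dM$ at least halves squared distances in $\|\cdot\|_{-\lambda}$. Its fixed point is $X^v$.

Next send $(Y,Z)$ to $(U,U^\sharp)$, where $U_T=\phi(X^v_T)$ and $\dot U=-G(t,X^v,Y,Z,v)$. Such a $U$ exists by Lemma \ref{lem:product}(b). By \eqref{B} it is unique, and the map at least halves squared distances in $\|\cdot\|_\lambda$. Its fixed point is $(Y^v,Z^v)$.

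Uniqueness on regular events allows us to glue these solutions, and it also gives the asserted locality.

Finally, let $\Delta$ denote the value for $v$ minus the value for $u$. Applying \eqref{F} to $\Delta X$ and \eqref{B} to $\Delta Y$, we get
\begin{align*}
\EG\big[e^{-\lambda E_T}|\Delta X_T|^2\big]+K^2\|\Delta X\|_{-\lambda}^2&\le K^2\|v-u\|_{-\lambda}^2,\\
\EG|\Delta Y_0|^2+\tfrac12\|(\Delta Y,\Delta Z)\|_\lambda^2&\le K^2\EG\big[e^{\lambda E_T}|\Delta X_T|^2\big]+\tfrac12\|(\Delta X,v-u)\|_\lambda^2 .
\end{align*}
Since $E_T$ is bounded on $\Gamma$, this proves \eqref{lip}.
\end{proof}

The functions $L,h,\gamma$ grow at most quadratically. Hence $J_\Gamma(v):=\EG\mathcal C(v)$ is finite whenever $\Gamma$ is regular for $v$.

\begin{Remark}\label{rem:conv}
In \cite[Theorem 2.2]{CYC} the equations are solved for each frozen path of $D$, which amounts to our choice of filtration. Knowledge of the clock at time zero cannot be dispensed with. For $n=m=1$, $f=1$, $\sigma=b=g=0$, $x_0=0$ and $\phi(x)=x$, the only solution has $Y\equiv E_T$.

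The measure $\mu$ is also forced. The measure $dE_t$ is carried by the closed range of $D$, which is Lebesgue-null. Changing a control off that set affects neither the state nor the cost. So optimality gives no information $dt$-a.e., and square-integrability in $dt$ does not make the integrals in \eqref{system} exist. One may add the requirement $\EE\int_0^T|v_t|^2dt<\infty$, or $\EE\int_0^T|v_t|^2dE_t<\infty$, to the definition of admissibility. The proofs below remain valid, because the perturbations \eqref{pert} preserve both.
\end{Remark}

\section{Stochastic Maximum Principle}

\subsection{Increment of the cost}

Fix a control $u$ and write $\Theta=(X,Y,Z,u)$ for $\Theta^u$. For adjoint processes $p$, $q$ and $Q=(k,R)$, with values in $\R^m$, $\R^n$ and $\mathbb K^n$, define
\begin{align*}
H(t,\theta)&=\ip{q_t}{f(t,x,v)}+\ip{Q_t}{\Sigma(t,x,v)}-\ip{p_t}{G(t,\theta)}+L(t,\theta),\\
\Psi(x)&=h(x)-\ip{p_T}{\phi(x)}.
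\end{align*}
Let $H_x,H_y,H_\zeta,H_v$ be the partial gradients of $H$ at $(t,\Theta_t)$. The adjoint equations are
\begin{equation}\label{adjoint}
\begin{cases}
dp_t=-H_y\,dE_t-H_\zeta\,dM_t, & p_0=-\nabla\gamma(Y_0),\\
dq_t=-H_x\,dE_t+Q_t\,dM_t, & q_T=\nabla\Psi(X_T).
\end{cases}
\end{equation}
Here $H$ is the Hamiltonian of \cite{CYC}, and \eqref{adjoint} is the adjoint system written out in full there. (Its abbreviated form in \cite{CYC} omits the minus signs in the equation for $p$.)

The first equation involves only $p$. Once it is solved, the second is a backward equation for $(q,Q)$. Both are affine with bounded linear part. Their free terms and endpoint values are square-integrable on every $\Gamma$ regular for $u$. The two contractions in the proof of Theorem \ref{thm:wp} therefore give a unique solution with $p,q\in\mathcal I_\Gamma$ for all such $\Gamma$.

\begin{Lemma}[Increment formula]\label{lem:inc}
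Let Assumption \ref{ass} hold, and let $\Gamma$ be regular for the controls $u$ and $v$. With $\Delta$ as above,
\begin{equation}\label{inc}
J_\Gamma(v)-J_\Gamma(u)=\EG\int_0^T\ip{H_v}{v_t-u_t}\,dE_t+\mathcal R_\Gamma(v),
\end{equation}
where
\[
\mathcal R_\Gamma(v)=\EG\Big[\int_0^T\Rem_H(\Theta_t,\Delta\Theta_t)\,dE_t+\Rem_\Psi(X_T,\Delta X_T)+\Rem_\gamma(Y_0,\Delta Y_0)\Big].
\]
Moreover, for fixed $u$ and $\Gamma$, we have $\mathcal R_\Gamma(v)=o(\|v-u\|)$ as $\|v-u\|\to0$.
\end{Lemma}

\begin{proof}
Apply \eqref{product} to $U=(q,p)$ and $V=(\Delta X,\Delta Y)$. Since $\Delta X_0=0$ and $\Delta Y_T=\Delta\phi$,
\begin{align*}
&\EG\big[\ip{q_T}{\Delta X_T}+\ip{p_T}{\Delta\phi}-\ip{p_0}{\Delta Y_0}\big]\\
&\qquad=\EG\int_0^T\Big(\ip{q}{\Delta f}+\ip{Q}{\Delta\Sigma}-\ip{p}{\Delta G}\\
&\qquad\qquad\qquad\qquad-\ip{H_x}{\Delta X}-\ip{H_y}{\Delta Y}-\ip{H_\zeta}{\Delta Z}\Big)\,dE .
\end{align*}
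By the endpoint conditions in \eqref{adjoint}, the bracket on the left equals $\Delta h+\Delta\gamma-\Rem_\Psi-\Rem_\gamma$. By the definition of $H$, the integrand on the right equals $\Rem_H+\ip{H_v}{v-u}-\Delta L$. Rearranging gives \eqref{inc}.

For the last assertion, note that
\[
|\nabla H(t,\theta)|\le C(1+|p_t|+|q_t|+|Q_t|+|\theta|),\qquad|\nabla\Psi(x)|\le C(1+|p_T|+|x|).
\]
So Lemma \ref{lem:rem} applies to $H$ with the measure $1_\Gamma\mu$, and to $\Psi$ and $\gamma$ with the measure $1_\Gamma\mathbb P$. By \eqref{lip}, the increments $\Delta\Theta$, $\Delta X_T$ and $\Delta Y_0$ are $O(\|v-u\|)$ in the corresponding $L^2$ norms.
\end{proof}

\subsection{Main results}

\begin{Theorem}[Necessary condition]\label{thm:nec}
Let Assumption \ref{ass} hold and let $u$ be optimal. Then, for $\mu$-a.e.\ $(t,\omega)$,
\begin{equation}\label{mp}
\ip{H_v(t,\Theta_t)}{w-u_t}\ge0\qquad\text{for all }w\in\mathcal U .
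\end{equation}
\end{Theorem}

\begin{proof}
Fix $w\in\mathcal U$ and an event $\Gamma$ regular for $u$. Let $S$ be the predictable set of all $(t,\omega)$ with $\omega\in\Gamma$ and $\ip{H_v}{w-u_t}<0$. For $0<\rho\le1$, put
\begin{equation}\label{pert}
u^\rho=u+\rho\,1_S\,(w-u).
\end{equation}
This is a control, and $\Gamma$ is regular for it. Off $\Gamma$ it equals $u$, so $\mathcal C(u^\rho)=\mathcal C(u)$ there. Hence $u^\rho$ is admissible, and Lemma \ref{lem:inc} gives
\[
0\le J(u^\rho)-J(u)=J_\Gamma(u^\rho)-J_\Gamma(u)=\rho\int_S\ip{H_v}{w-u}\,d\mu+o(\rho).
\]
The integrand is negative on $S$, so $\mu(S)=0$. Now let $\Gamma$ run through the events $\{\Lambda(u)\le j\}$, and $w$ through a countable dense subset of $\mathcal U$. Continuity in $w$ gives \eqref{mp}.
\end{proof}

\begin{Assumption}\label{ass2}
The function $\gamma$ is convex, $\Psi$ is a.s.\ convex, and for $\mu$-a.e.\ $(t,\omega)$ the function $H(t,\cdot)$ is convex on $\R^n\times\R^m\times\mathbb K^m\times\mathcal U$.
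\end{Assumption}

The condition on $\Psi$ holds when $h$ is convex and $\phi$ is linear, which is the case considered in \cite[Theorem 3.2]{CYC}.

\begin{Theorem}[Sufficient condition]\label{thm:suf}
Let Assumption \ref{ass} hold. If an admissible control $u$ and its adjoint processes satisfy Assumption \ref{ass2} and \eqref{mp}, then $u$ is optimal.
\end{Theorem}

\begin{proof}
Let $v$ be admissible and put $\Gamma_j=\{\Lambda(u)+\Lambda(v)\le j\}$. In \eqref{inc}, the linear term is nonnegative by \eqref{mp}, and the three remainders are nonnegative by convexity. So $J_{\Gamma_j}(v)\ge J_{\Gamma_j}(u)$. Let $j\to\infty$ and use dominated convergence.
\end{proof}

\section{Application to a cash management problem}

In the model of \cite[Section 4]{CYC}, $X$ is a cash flow, $Y$ is a recursive utility, and $v$ is a rate of capital injection with values in $\mathcal U=\R$. With the factor $\Pi(|z|<c)$ in the generator normalized to one, the data are
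\begin{gather*}
f=-\mu_1x+\beta_1v,\qquad \Sigma=(\sigma_tv,\ \eta_t(\cdot)v),\qquad G=-\mu_1y+\mu_2x+\beta_2v,\\
\phi(x)=x,\qquad L=\tfrac12(v-\kappa(t))^2,\qquad h=0,\qquad\gamma(y)=-y .
\end{gather*}
Here $\mu_1,\mu_2,\beta_1,\beta_2$ are positive constants. The functions $\sigma,\eta,\kappa$ are deterministic and measurable, and we assume that $\sigma_t$, $\kappa(t)$ and $\int\eta_t^2\,d\Pi$ are bounded. Assumption \ref{ass} then holds.

\begin{Proposition}
Let $\vartheta=\mu_2/(2\mu_1)$. Up to $\mu$-null sets, the unique optimal control is
\[
u_t=\kappa(t)+e^{-\mu_1E_t}\Big[\beta_2+\beta_1\vartheta+\beta_1(1-\vartheta)e^{-2\mu_1(E_T-E_t)}\Big].
\]
\end{Proposition}

\begin{proof}
For every control, \eqref{adjoint} reads
\[
dp=-\mu_1p\,dE,\quad p_0=1,\qquad dq=(\mu_1q+\mu_2p)\,dE+Q\,dM,\quad q_T=-p_T .
\]
Its solution is
\[
p_t=e^{-\mu_1E_t},\qquad q_t=-p_t\big[\vartheta+(1-\vartheta)e^{-2\mu_1(E_T-E_t)}\big],\qquad Q=0 .
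\]
Thus $H_v=v-\kappa+\beta_1q-\beta_2p$, which vanishes exactly at $v=u$. By Theorem \ref{thm:nec}, no other control can be optimal.

Applying \eqref{product} to $(q,p)$ and $(X,Y)$ on each regular event gives
\[
Y_0=-q_0x_0+\int_0^T(\beta_2p-\beta_1q)\,u\,dE .
\]
Since $u$ is bounded and $|p_t|+|q_t|+|u_t-\kappa(t)|\le Ce^{-\mu_1E_t}$, the variable $\mathcal C(u)$ is bounded. So $u$ is admissible. Assumption \ref{ass2} holds, and Theorem \ref{thm:suf} shows that $u$ is optimal.
\end{proof}

Unless $\mu_2=2\mu_1$, this strategy depends on the remaining operational time $E_T-E_t$. A controller who sees only the past of the clock faces a different problem, in which conditional expectations enter the optimality condition; see \cite{ZC2} for forward Brownian systems.

\end{document}
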